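# Asynchronous Federated Learning by Model Mixing: Tight Non-Convex Rates and the Critical Staleness Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** In FedAsync, the server replaces its model by a convex combination of that model and a stale client model. The original non-convex guarantee does not vanish for a fixed mixing weight. We determine the rate of the method with one gradient step per job. For $M$ workers, mixing weight $\alpha$ and staleness at most $\tau$, let
$$K=M+\frac{\alpha^2M^2\tau}{1-\alpha}.$$
On $L$-smooth objectives with initial gap $\Delta$, the best constant learning rate gives a worst-case squared gradient norm of $\Theta(KL\Delta/T)$ after $T$ noiseless updates, for all large $T$. Larger learning rates can prevent convergence in dimension three. With equally fast workers and fixed $\alpha$, the factor $K$ is cubic in $M$, whereas a linear factor suffices for convex objectives. With noisy gradients, the method attains the optimal leading term $\sigma\sqrt{L\Delta/T}$. Finally, a decaying staleness weight can guarantee convergence under arbitrary delays if and only if it is $O(\tau^{-1/2})$.

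**Impact Statement.** An asynchronous server can add a client's increment to its model, or it can average the two models. This paper quantifies the worst-case cost of the second choice in non-convex training. It also identifies the staleness discount that removes this cost, which gives a theoretical basis for the commonly used exponent $1/2$.

**Index Terms:** Federated Learning, Asynchronous Optimization, Model Mixing, Staleness, Lower Bounds.

## I. Introduction

Federated learning trains a shared model on data that stay with the clients [1]. Clients run at different speeds, so a server that waits for a whole round spends much of its time idle. An asynchronous server processes each result on arrival, although the result was computed from an old model.

There are two common ways to process such a result. Asynchronous stochastic gradient descent (SGD) and FedBuff [3] add the client's *increment* to the current model. FedAsync [2] averages the client's *model* with the current one. Averaging pulls the server back towards an earlier point, even when the client's gradient is zero. On a convex objective, the average is no worse than the worse of the two models. On a non-convex objective, it can be much worse than both.

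This raises three questions. Does FedAsync converge with a fixed mixing weight? At what rate? How quickly must the weight decay with staleness if delays have no bound?

### A. Literature Review

Xie, Koyejo and Gupta [2] analyze FedAsync with bounded gradients, bounded staleness and regularized local objectives. Their bound contains a term proportional to the mixing weight times the staleness, so the weight must shrink with the horizon. They also propose weights proportional to $(1+\tau)^{-p}$ and use $p=1/2$ in experiments. We know of no earlier matching bounds for the method, or characterization of the admissible exponents.

Increment-based methods are better understood. Delay-adaptive asynchronous SGD attains $O(ML\Delta/T+\sigma\sqrt{L\Delta/T})$ under arbitrary delays [4], [5], and [6] treats general job assignments. A recent result gives the deterministic rate $O(ML\Delta/T)$ with a constant step [7]. These analyses do not cover the pull towards a stale model. Related methods that combine stale models admit delay-free step sizes on convex problems [8], [9].

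Optimization interleaved with averaging goes back to [10], and non-convex guarantees for asynchronous gossip appear in [11], [12]. Closest to our upper bound is the $O(M^2\tau)$ averaging time of doubly stochastic schemes whose positive weights are bounded below [13]. We write FedAsync as weighted gossip and prove summed pointwise estimates that are uniform in the weights.

Several techniques come from earlier work. Potentials built from ordered values are used for consensus in [14], [15]. Virtual iterates come from [16], and we follow [17] in analyzing blocks whose length is inversely proportional to the step size. Rotating cycles serve as counterexamples for momentum in [18].

### B. Contributions

- We prove convergence for every fixed $\alpha\in(0,1)$ without bounded gradients. The noiseless rate is $O(KL\Delta/T)$, and the leading noise term is optimal (Corollary 1).
- We prove that $K$ is tight up to an absolute constant, jointly in $\alpha$, $M\ge4$ and $\tau$. The lower bound holds for the best iterate and every constant learning rate (Theorem 3).
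- We show that $1/2$ is the critical staleness exponent (Theorem 4). Weights of order $1/\sqrt{M\max\{M,\tau\}}$ recover the rate of asynchronous SGD under arbitrary delays (Corollary 2).

Sections II and III give the setting. Section IV proves the upper bounds, Section V constructs the matching examples, and Section VI concludes.

## II. Preliminaries

### A. Notation

The norm $\|\cdot\|$ is Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants that may change between occurrences. There are $M\ge4$ workers, and $\theta_t$ is the server model after $t$ updates, also called version $t$.

### B. Review of some standard tools

*Schur test.* If a scalar matrix $H$ has absolute row sums at most $r_1$ and absolute column sums at most $r_2$, then for all vectors $u_s$,
$$\sum_t\Big\|\sum_sH_{ts}u_s\Big\|^2\le r_1r_2\sum_s\|u_s\|^2.$$

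*Orthogonality.* For square-integrable martingale differences $\xi_s$ and deterministic scalars $a_s$,
$$\mathbb E\Big\|\sum_sa_s\xi_s\Big\|^2=\sum_sa_s^2\,\mathbb E\|\xi_s\|^2.$$

*Whitney–Glaeser extension* (see [20]). Let $Z\subset\mathbb R^2$. Suppose $F:Z\to\mathbb R$ and $G:Z\to\mathbb R^2$ satisfy, for all $x,x'\in Z$,
$$\|G(x)-G(x')\|\le\Lambda\|x-x'\|,\qquad |F(x')-F(x)-\langle G(x),x'-x\rangle|\le\Lambda\|x-x'\|^2.\tag{1}$$
Then $F$ extends to a $C\Lambda$-smooth function on $\mathbb R^2$ whose gradient equals $G$ on $Z$.

### C. Definitions and main assumptions

**Definition 1.** A *schedule* is a sequence $(i_t)_{t\ge0}$ in $\{1,\dots,M\}$, where worker $i_t$ reports at step $t$. Let $s_t$ be one plus the time of that worker's previous report, or $0$ if there is none. The staleness is $\tau_t=t-s_t$.

A schedule is *$\tau$-bounded* if every worker reports in every window of $\tau+1$ consecutive steps. This implies $\tau_t\le\tau$ and $\tau\ge M-1$. Equally fast workers report in round-robin order, with $\tau=M-1$.

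The intervals $[s_t,t]$ belonging to one worker are disjoint. This gives two counting facts:

- **(F1)** Each index lies in at most $M-1$ of the intervals $[s_t,t)$.
- **(F2)** The nonzero values of $s_t$ are distinct, and $s_t=0$ for at most $M$ steps.

**Assumption 1.** The objective $f$ is $L$-smooth and $f(\theta_0)-\inf f\le\Delta$.

**Assumption 2.** The schedule is fixed in advance. The gradient reported at step $t$ is $g_t=\nabla f(\theta_{s_t})+\xi_t$. Conditionally on $\xi_0,\dots,\xi_{t-1}$, the noise $\xi_t$ has mean zero and second moment at most $\sigma^2$.

## III. Problem Formulation

The goal is to find a point where $\nabla f$ is small. If $f$ is an average of client losses, a worker represents one concurrent job. Each job draws a fresh client and data sample independently of the schedule, and $\sigma^2$ includes the variation between clients.

The server uses a nonincreasing weight rule $\alpha(\cdot)$ with values in $(0,1)$. With $\alpha_t=\alpha(\tau_t)$, the update is
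$$\theta_{t+1}=(1-\alpha_t)\theta_t+\alpha_t(\theta_{s_t}-\eta g_t).\tag{2}$$

> **Algorithm 1: FedAsync with one local step**
>
> **Input:** initial model $\theta_0$, learning rate $\eta$, weight rule $\alpha(\cdot)$.
>
> 1. Send $\theta_0$ to all workers.
> 2. For $t=0,1,\dots$:
>    - receive $\theta_{s_t}-\eta g_t$ from worker $i_t$;
>    - compute $\theta_{t+1}$ by (2);
>    - send $\theta_{t+1}$ to worker $i_t$.

Our upper bounds concern
$$G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2.$$
When the rule is a constant $\alpha$, we write
$$W=1+\alpha(M-1),\qquad \gamma=\frac{\alpha\eta}{W},\qquad K_0=\frac{\tau W^2}{1-\alpha},\qquad K=M+\frac{\alpha^2M^2\tau}{1-\alpha}.$$
We call $\gamma$ the effective learning rate. Note that $W\ge\max\{1,\alpha M\}$.

For comparison, suppose $f$ is convex, $\sigma=0$ and $\eta=1/L$. Give the server's loss weight $1-\alpha$, and the loss of each worker's model weight $\alpha$. By convexity and the descent lemma, their weighted sum falls by at least $\frac{\alpha}{2L}\|\nabla f(\theta_{s_t})\|^2$ at step $t$. Hence, on every schedule,
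$$\min_{t<T}\|\nabla f(\theta_t)\|^2\le\frac{2(M+1/\alpha)L\Delta}{T}.$$

## IV. Convergence Analysis

We begin with a constant weight and a $\tau$-bounded schedule. Lemma 1 compares the server with the virtual sequence
$$z_t=\theta_0-\gamma\sum_{s<t}g_s.$$
Lemma 2 measures how long one gradient affects their difference, and Lemma 3 turns this into a drift bound.

Give the server index $0$. On $\mathbb R^{\{0,\dots,M\}}$, use the inner product $\langle\cdot,\cdot\rangle_w$ with weights $w_0=1-\alpha$ and $w_i=\alpha$ for $i\ge1$. These weights sum to $W$.

Let $P_i$ replace entries $0$ and $i$ by their weighted average, and let $b_i$ be the indicator of $\{0,i\}$. The map $P_i$ is self-adjoint, fixes $b_i$, and preserves the mass $\sum_jw_jp_j$ of a vector $p$. The mass of $b_i$ is one. For $s\le r$, set
$$h(r,s)=\langle b_{i_r},P_{i_r}\cdots P_{i_s}b_{i_s}\rangle_w.$$

**Lemma 1.** For any sequence $(g_t)$ in (2),
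$$\theta_{r+1}-z_{r+1}=-\gamma W\sum_{s\le r}\Big(h(r,s)-\frac1W\Big)g_s.$$

*Proof.* Work coordinatewise. Let $Y_t$ list the server model and the models held by the workers before step $t$. Then $Y_0$ is constant and
$$Y_{t+1}=P_{i_t}Y_t-\alpha\eta\,b_{i_t}g_t,\qquad \theta_{r+1}=\langle b_{i_r},Y_{r+1}\rangle_w.$$
Unrolling gives $\theta_{r+1}=\theta_0-\alpha\eta\sum_{s\le r}h(r,s)g_s$. Subtract $z_{r+1}$ and use $\alpha\eta=\gamma W$. ∎

**Lemma 2.** The lower triangular matrix $H_{rs}=h(r,s)-1/W$ has absolute row and column sums at most $\tau W/(1-\alpha)$. Moreover, for every $s$,
$$\sum_{r\ge s}H_{rs}^2\le\frac{8\tau\ln(eW)}{1-\alpha}.$$

*Proof.* Fix $s$. For $r\ge s$, let $p_r=P_{i_r}\cdots P_{i_s}b_{i_s}$, and let $x_r=h(r,s)$ be its server entry. Put $x_r=0$ for all integers $r<s$.

The vector $p_r$ is nonnegative and has weighted mean $1/W$. Since the schedule is $\tau$-bounded, each of its entries is one of $x_{r-\tau},\dots,x_r$. Thus $|H_{rs}|\le\max_{r-\tau\le k\le r}|x_r-x_k|$. Using $(x-x')^2\le|x^2-x'^2|$ for $x,x'\ge0$, we obtain
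$$\sum_r|H_{rs}|\le\tau\sum_r|x_r-x_{r-1}|,\qquad \sum_rH_{rs}^2\le\tau\sum_r|x_r^2-x_{r-1}^2|.\tag{3}$$

To bound these variations, take a nonnegative concave function $\psi$ on $[0,W]$, smooth in the interior, with $\psi(0)=0$. Define
$$\Psi(p)=\int_0^\infty\psi\Big(\sum_{j:\,p_j>u}w_j\Big)\,du.$$
Initially $\Psi(p_s)=\psi(1)$.

Consider a step $r>s$. It averages two entries $\ell$ and $\ell+d$, where $d\ge0$. Let $a\in\{\alpha,1-\alpha\}$ be the weight of the larger entry, so that $x_r=\ell+ad$. Let $n(u)$ be the total weight of the other entries above $u$, and put $n=n(x_r)$. The argument of $\psi$ changes on two intervals:

- On $[\ell,x_r)$, it rises from $n(u)+a$ to $n(u)+1$, and $n(u)\ge n$.
- On $[x_r,\ell+d)$, it falls from $n(u)+a$ to $n(u)$, and $n(u)\le n$.

These intervals have lengths $ad$ and $(1-a)d$. Concavity gives
$$\begin{aligned}\Psi(p_r)-\Psi(p_{r-1})&\le d\,[a\psi(n+1)+(1-a)\psi(n)-\psi(n+a)]\\&\le-\frac{1-\alpha}{2}\,|x_r-x_{r-1}|\inf_{(n,n+1)}|\psi''|,\end{aligned}\tag{4}$$
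where we used $a(1-a)d=(1-\alpha)|x_r-x_{r-1}|$.

First take $\psi(v)=v(W-v)$. Summing (4) and adding the initial jump from $0$ to $1$ gives
$$\sum_r|x_r-x_{r-1}|\le1+\frac{W-1}{1-\alpha}\le\frac{W}{1-\alpha}.$$

Next take $\psi(v)=v\ln(W/v)$, for which $|\psi''(v)|=1/v$. The mass of $p_r$ is one, so $(n+1)x_r\le1$. Thus (4) gives
$$\sum_{r>s}x_r|x_r-x_{r-1}|\le\frac{2\ln W}{1-\alpha}.$$
The total upward variation of $x_r^2$ is therefore at most $1+4\ln W/(1-\alpha)$. Its downward variation is no larger, because the sequence starts at zero and stays nonnegative. With (3), this proves both column estimates.

Finally, self-adjointness gives $h(r,s)=\langle b_{i_s},P_{i_s}\cdots P_{i_r}b_{i_r}\rangle_w$. Row $r$ is therefore a column for the reversed finite schedule $i_r,\dots,i_0$. That schedule has the same window property, so the column estimate applies. ∎

**Lemma 3.** Let $S=\sum_{t<T}\mathbb E\|\nabla f(\theta_{s_t})\|^2$ and
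$$D=2\gamma^2K_0^2S+16\gamma^2K_0\ln(eW)\,T\sigma^2.$$
Under Assumptions 1 and 2,
$$\sum_{t<T}\mathbb E\|\theta_t-z_t\|^2\le D,\qquad \sum_{t<T}\mathbb E\|\theta_{s_t}-z_t\|^2\le4D.$$

*Proof.* In Lemma 1, split $g_s$ into gradient and noise. Apply the Schur test to the gradients and orthogonality to the noise. Lemma 2 then gives the first bound.

Next, $z_{s_t}-z_t=\gamma\sum_{s_t\le s<t}g_s$. This sum has at most $\tau$ terms. The same splitting and (F1) give
$$\sum_{t<T}\mathbb E\|z_{s_t}-z_t\|^2\le2\gamma^2(M-1)(\tau S+T\sigma^2)\le D,$$
because $M-1\le\tau\le K_0$. By (F2) and $\theta_0=z_0$, also $\sum_{t<T}\mathbb E\|\theta_{s_t}-z_{s_t}\|^2\le D$. Combining these two estimates proves the second bound. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, with a constant weight and a $\tau$-bounded schedule. If $L\gamma\le1/(4K_0)$, then
$$G_T\le\frac{4\Delta}{\gamma T}+2L\gamma\sigma^2+160L^2\gamma^2K_0\ln(eW)\,\sigma^2.$$

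*Proof.* Smoothness, Assumption 2 and the identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ give
$$\begin{aligned}\mathbb Ef(z_{t+1})\le{}&\mathbb Ef(z_t)-\frac\gamma2\mathbb E\|\nabla f(z_t)\|^2-\frac\gamma2(1-L\gamma)\mathbb E\|\nabla f(\theta_{s_t})\|^2\\&+\frac{\gamma L^2}2\mathbb E\|\theta_{s_t}-z_t\|^2+\frac{L\gamma^2\sigma^2}2.\end{aligned}$$
Sum over $t<T$. Use Lemma 3 and $\|\nabla f(\theta_t)\|^2\le2\|\nabla f(z_t)\|^2+2L^2\|\theta_t-z_t\|^2$ to get
$$TG_T\le\frac{4\Delta}\gamma+2L\gamma\sigma^2T+10L^2D-2(1-L\gamma)S.$$
The coefficient of $S$ is $20L^2\gamma^2K_0^2-2(1-L\gamma)\le\frac54-\frac32<0$. Dropping that term proves the claim. ∎

### A. Small and staleness-aware weights

Theorem 1 is not sharp when $\alpha M$ is small, and its conservation of mass fails when the weights vary. We treat both cases through the increments $v_t=\theta_{t+1}-\theta_t$. The schedule is now arbitrary. Put
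$$\gamma_0=\alpha(0)\eta,\qquad \rho_t=\frac{\alpha_t}{\alpha(0)},\qquad \kappa=\frac{\alpha(0)}{\alpha(4M)},\qquad A=\sup_t\tau_t\alpha_t^2.$$
Equation (2) becomes
$$(I+N)v=-\gamma_0(\rho_tg_t)_t,\qquad N_{ts}=\alpha_t\mathbf 1\{s_t\le s<t\}.\tag{5}$$

Divide time into blocks $I_k=[kB,(k+1)B)$, and define
$$\|u\|_B^2=\sum_k\Big(\sum_{t\in I_k}\|u_t\|\Big)^2.$$
Call a report *leading* if it is its worker's first report in the block. A block has at most $M$ leading reports. Every other report $t\in I_k$ has $s_t\in I_k$.

**Lemma 4.** We have $\|Nu\|_B\le\nu\|u\|_B$, where $\nu=3\alpha(0)M+M\sqrt{2A/B}$.

*Proof.* Let $U_j=\sum_{s\in I_j}\|u_s\|$. By (F1), the non-leading rows contribute at most $\alpha(0)M\|u\|_B$.

For a leading report $t$, let $J_t$ index the blocks that meet $[s_t,t)$. Then $|J_t|\le\tau_t/B+2$. By Cauchy–Schwarz, the squared contribution of the leading rows is at most
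$$M\sum_{t\text{ leading}}\alpha_t^2|J_t|\sum_{j\in J_t}U_j^2.$$
For each worker, at most two of these intervals meet a given block: one whose report is in the block, and one whose report is later. The last display is thus at most $2M^2(A/B+2\alpha(0)^2)\|u\|_B^2$. Take square roots and add the two contributions. ∎

**Theorem 2.** There is an absolute constant $c_0\in(0,1]$ with the following property. Under Assumptions 1 and 2, if
$$\alpha(0)\le\frac{c_0}{\kappa M}\qquad\text{and}\qquad L\gamma_0\le\frac{c_0}{\kappa^3(M+M^2A)},$$
then
$$G_T\le C\Big(\frac{\kappa\Delta}{\gamma_0T}+\kappa^3L\gamma_0\sigma^2\Big).$$

*Proof.* Let $B=\lfloor c_1/(\kappa L\gamma_0)\rfloor$ and $\varepsilon=L\gamma_0B$, with $c_1\le1$ fixed below. If $c_0$ is small enough relative to $c_1$, then $B\ge4M$, $\nu\le1/2$, and
$$\kappa^2\big(\varepsilon^2+M/B+\nu^2\big)\le c_1^2+Cc_0/c_1.\tag{6}$$

Extend the run without noise to the next multiple $T'$ of $B$. Let
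$$Q=\sum_{t<T'}\mathbb E\|\nabla f(\theta_t)\|^2,\qquad \bar Q=Q+2ML\Delta,\qquad u_t=\rho_t\nabla f(\theta_{s_t}).$$
By (F2) and $\|\nabla f(\theta_0)\|^2\le2L\Delta$, we have $\sum_t\mathbb E\|u_t\|^2\le\bar Q$. Hence $\mathbb E\|u\|_B^2\le B\bar Q$.

Put $R=(I+N)^{-1}$ and $n=R(\rho_t\xi_t)_t$. By (5), $v=-\gamma_0(Ru+n)$. The Neumann series shows that $R$ has norm at most $2$ for $\|\cdot\|_B$. Its absolute column sums are also at most $2$, since those of $N$ are at most $\alpha(0)M\le1/2$. Orthogonality therefore gives, for any deterministic sets $I_k'\subseteq I_k$,
$$\sum_k\mathbb E\Big\|\sum_{t\in I_k'}n_t\Big\|^2\le4T\sigma^2.\tag{7}$$
Consequently, the drifts $\delta_k^2=\max_{t\in I_k}\mathbb E\|\theta_t-\theta_{kB}\|^2$ satisfy
$$BL^2\sum_k\delta_k^2\le8\varepsilon^2\big(\bar Q+T\sigma^2/B\big).\tag{8}$$

Let $\phi_k=\nabla f(\theta_{kB})$, and let $r_k$ be the sum of $\rho_t$ over the non-leading reports in $I_k$. Their staleness values sum to at most $MB$, so at most $B/4$ of them exceed $4M$. At most $B/4$ reports are leading. Hence $B/(2\kappa)\le r_k\le B$.

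Since $Ru=u-NRu$, one block moves the server by
$$\theta_{(k+1)B}-\theta_{kB}=-\gamma_0(r_k\phi_k+E_k),$$
where, with all sums taken inside $I_k$,
$$E_k=\sum_{\text{non-leading}}\rho_t\big(\nabla f(\theta_{s_t})-\phi_k\big)+\sum_{\text{leading}}u_t-\sum_t(NRu)_t+\sum_tn_t.$$
Bounding the four terms in order, with Lemma 4 and (7) for the last two, gives
$$\sum_k\mathbb E\|E_k\|^2\le4\Big[B^2L^2\sum_k\delta_k^2+M\bar Q+4\nu^2B\bar Q+4T\sigma^2\Big].\tag{9}$$

Because $L\gamma_0r_k\le1$, smoothness yields
$$f(\theta_{(k+1)B})\le f(\theta_{kB})-\frac{\gamma_0r_k}2\|\phi_k\|^2+\frac{\gamma_0}{2r_k}\|E_k\|^2.$$
Sum over $k$ and use $Q\le2B\sum_k\mathbb E\|\phi_k\|^2+2BL^2\sum_k\delta_k^2$. By (8) and (9),
$$Q\le\frac{8\kappa\Delta}{\gamma_0}+C_1\kappa^2\Big[\big(\varepsilon^2+M/B+\nu^2\big)\bar Q+\frac{T\sigma^2}B\Big],$$
where $C_1$ does not depend on $c_0$ or $c_1$.

By (6), we can choose $c_1$ and then $c_0$ so that the coefficient of $\bar Q$ is at most $1/2$. Rearrange, and use $TG_T\le Q$, $ML\le1/\gamma_0$ and $1/B\le C\kappa L\gamma_0$. ∎

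### B. Tuning the learning rate

**Corollary 1.** Let Assumptions 1 and 2 hold, with a constant weight and a $\tau$-bounded schedule. If $\sigma=0$ and $L\gamma\le c/K$, then $G_T\le C\Delta/(\gamma T)$. The largest such rate gives $G_T\le CKL\Delta/T$. For general $\sigma$, a suitable constant learning rate gives
$$G_T\le C\Big(\frac{K\ln(eW)L\Delta}T+\sigma\sqrt{\frac{L\Delta}T}\Big).$$

*Proof.* If $\alpha M\le c_0$, apply Theorem 2 with $\kappa=1$, $A\le\alpha^2\tau$ and $\gamma\le\gamma_0\le2\gamma$. Otherwise $W\le C\alpha M$, so $K_0\le CK$ and Theorem 1 applies. This proves the noiseless claim.

In both cases, $L\gamma\le c/(K\ln(eW))$ implies $G_T\le C(\Delta/(\gamma T)+L\gamma\sigma^2)$. Take $\gamma$ to be the smaller of this limit and $\sqrt{\Delta/(L\sigma^2T)}$. ∎

The term $\sigma\sqrt{L\Delta/T}$ matches the dimension-free lower bound for stochastic first-order methods [19].

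**Corollary 2.** Let $\alpha(j)=c_0/\big(2\sqrt{M\max\{M,j\}}\big)$. Under Assumptions 1 and 2, a suitable constant learning rate gives, on every schedule,
$$G_T\le C\Big(\frac{ML\Delta}T+\sigma\sqrt{\frac{L\Delta}T}\Big).$$

*Proof.* Here $\kappa=2$ and $M^2A\le M$. Apply Theorem 2 and tune $\gamma_0$ in the same way. ∎

## V. Worst-Case Examples

All runs in this section are noiseless. We construct trajectories that never approach stationarity, and show that Algorithm 1 can reach them from its usual initialization.

### A. Reaching a trap from a common initial model

**Definition 2.** A *pass* consists of $M$ consecutive reports by distinct workers. A *trap* for $F:\mathbb R^2\to\mathbb R$ is a bounded sequence $(y_t)$ with $\inf_t\|\nabla F(y_t)\|>0$ that satisfies (2) for all large $t$, under a periodic schedule containing a pass.

**Lemma 5.** Suppose a $\lambda$-smooth function has a trap on a $\tau$-bounded schedule, where $\lambda>0$. Then there are a $C\lambda$-smooth $f:\mathbb R^3\to\mathbb R$, bounded below, and a $\tau$-bounded schedule on which Algorithm 1 has $\inf_t\|\nabla f(\theta_t)\|>0$.

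*Proof.* Shift time so that a late pass of the trap occupies steps $M,\dots,2M-1$. Use the same pass at steps $0,\dots,M-1$. The resulting schedule is $\tau$-bounded, and its weights agree with those of the trap from step $2M$ onward.

Multiplying $F$ by a cutoff of large radius, we may assume that it has compact support and is $C\lambda$-smooth.

We add a coordinate that serves as a clock. Let $\phi$ be smooth, nonincreasing and eventually constant, with $\phi'=-1$ on $(-\infty,\eta]$ and $|\phi''|\le\lambda$. Let $(w_t)$ be the run on $\phi$ from $w_0=0$. The first pass gives
$$0<w_1<\dots<w_M<\eta.$$
Every model returned in the second pass exceeds $\eta$, so $w_*=\min_{M<t\le2M}w_t>w_M$. Since $\phi'\le0$, all later iterates are at least $w_*$.

Choose smooth functions $\chi_1,\dots,\chi_M,\chi_\infty$ with values in $[0,1]$ and disjoint supports that avoid $0$. Require $\chi_k=1$ near $w_k$, and $\chi_\infty=1$ near $[w_*,\infty)$. For any vectors $u_k\in\mathbb R^2$, there are compactly supported $\lambda$-smooth functions $\ell_k$ with $\nabla\ell_k(0)=u_k$. Define
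$$f(w,y)=R^2\phi(w/R)+\sum_{k=1}^M\chi_k(w/R)\,\ell_k(y)+\chi_\infty(w/R)\,F(y).$$
This function is bounded below. Terms involving derivatives of the $\chi$'s contribute $O(1/R)$ to its smoothness constant, so it is $C\lambda$-smooth for large $R$.

Start at the origin. Each $\chi$ is constant near each $w_t$, so the first coordinate of the run is exactly $Rw_t$. The other coordinates stay at zero during the first pass. The $k$-th report of the second pass has gradient $u_k$ in those coordinates. Choose the $u_k$ successively to produce $y_{M+1},\dots,y_{2M}$.

From then on, those coordinates follow the trap. The gradient norm is at least $R$ for $t\le M$, and at least $\|\nabla F(y_t)\|$ afterwards. ∎

### B. Three families of traps

The first two families have a constant weight and use $F(y)=-\frac\lambda2\|y\|^2$. On this function, a worker multiplies its model by $1+\eta\lambda$. For $\omega\in(0,\pi)$, write
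$$\zeta=1-(1-\alpha)e^{-i\omega}=|\zeta|e^{i\varphi},\qquad 0<\varphi<\pi/2,$$
and define $\lambda>0$ by $\alpha(1+\eta\lambda)=|\zeta|$. Since $|\zeta|^2=\alpha^2+4(1-\alpha)\sin^2(\omega/2)$ and $\varphi\le\tan\varphi$,
$$\alpha\eta\lambda\le\min\Big\{\omega,\frac{(1-\alpha)\omega^2}{2\alpha}\Big\},\qquad \varphi\le\frac{(1-\alpha)\omega}\alpha.\tag{10}$$
The two sides of the second inequality have ratio tending to one as $\omega\to0$.

**Lemma 6 (Equal speeds).** For every $\alpha$ and $\eta$, the round-robin schedule has a trap for a $\lambda$-smooth function with
$$\gamma\lambda\le\min\Big\{\frac{2\pi}M,\frac{2\pi^2(1-\alpha)}{\alpha^2M^3}\Big\}.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. The sequence $y_t=e^{i\omega t}$ solves
$$y_{t+1}=(1-\alpha)y_t+|\zeta|\,y_{t+1-M}$$
when $\varphi+M\omega=2\pi$. By continuity, this holds for some $\omega\in(0,2\pi/M)$. The gradient norm is always $\lambda$. Now use (10) and $W\ge\max\{1,\alpha M\}$. ∎

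**Lemma 7 (Alternating order).** Let $\alpha M\ge2$ and $\tau\ge4M$. For every $\eta$, some $\tau$-bounded schedule has a trap for a $2\lambda$-smooth function with
$$\gamma\lambda\le\frac{16(1-\alpha)}{\alpha^2M^2\tau}.$$

*Proof.* Let $n=\tau-2M\ge\tau/2$. Repeat the schedule
$$2,3,\dots,M,\ \underbrace{M,\dots,M}_{n},\ M-1,\dots,1,\ \underbrace{1,\dots,1}_{n}.$$
It contains a pass, and its largest staleness is $n+2M-3\le\tau$.

We first work in one dimension. Put $m=(M-1)/2$ and
$$u_k=\sin\big(\omega(k-1-m)-\tfrac\varphi2\big),\qquad d_k=\sin\big(\omega(k-1-m)+\tfrac\varphi2\big).$$
The definition of $\zeta$ gives
$$u_k=(1-\alpha)u_{k-1}+|\zeta|d_k,\qquad d_k=(1-\alpha)d_{k+1}+|\zeta|u_k.$$

Suppose the server and worker $1$ hold $u_1$, while worker $k\ge2$ holds $d_k$. The ascending reports produce $u_2,\dots,u_M$. The next $n$ reports have zero staleness and multiply the model by $P=(1+\alpha\eta\lambda)^n$.

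If $Pu_M=d_M$, the descending reports produce $d_{M-1},\dots,d_1$. Since $d_1=-u_M$ and $u_1=-d_M$, the last $n$ reports restore the initial state. So we obtain a cycle whenever
$$P=\frac{\sin(\omega m+\varphi/2)}{\sin(\omega m-\varphi/2)}.\tag{11}$$

Let $\delta=(1-\alpha)/(\alpha(M-1))\le1/2$. By (10), $\varphi/2\le\delta\omega m$. Both angles in (11) therefore lie in $(0,\pi)$ for $0<\omega\le\pi/(2m)$.

As $\omega\to0$, the left side of (11) tends to $1$ and the right side tends to $(1+\delta)/(1-\delta)$. At $\omega=\pi/(2m)$, the left side exceeds $1$ and the right side equals $1$. Hence (11) has a solution. Since $\sin x/x$ decreases on $(0,\pi)$, this solution satisfies
$$1+n\alpha\eta\lambda\le P\le\frac{1+\delta}{1-\delta}\le1+4\delta.$$
Together with $W\ge\alpha M$, this gives the stated bound on $\gamma\lambda$.

The cycle might contain the stationary point $0$, so we use the second coordinate to keep the gradient nonzero. Choose a smooth compactly supported $\chi$ that is constant near each cycle point, has $\chi(0)=1$, and sums to zero over one period. This is possible because the cycle has a nonzero point. Let $\ell$ be smooth and compactly supported, with $\ell(v)=v$ on $[-1,1]$. Set
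$$F(x,v)=-\frac\lambda2x^2+\epsilon\,\chi(x)\ell(v).$$

The first coordinate follows the same cycle. Start the second at zero. While $|v|<1$, its reported gradients are periodic with zero sum, because each version is read once. By Lemmas 1 and 2, it stays within a fixed multiple of $\epsilon$. For small $\epsilon$, it therefore stays in $(-1,1)$ and $F$ is $2\lambda$-smooth. The gradient then takes finitely many values along the run, all nonzero. ∎

The third family allows any weight rule. One fast worker descends along a curved path. The remaining workers then report and pull the server to the top of a second path.

**Lemma 8 (Stragglers).** Let $\tau\ge17M$ and $\alpha(\tau)\le2/M$. For every $\eta$, some $\tau$-bounded schedule has a trap for a $\lambda$-smooth function with
$$\gamma_0\lambda\le\frac{C}{(1-a_1)^2M^2\,\tau\,\alpha(\tau)^2},$$
where $a_1$ is the weight of a report with staleness $M-1$.

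The proof is in the Appendix.

### C. Matching lower bounds

**Theorem 3.** Fix a constant weight $\alpha\in(0,1)$, $M\ge4$ and $\tau\ge M-1$.

1. If $L\gamma\ge C/K$, there are an $L$-smooth $f:\mathbb R^3\to\mathbb R$, bounded below, and a $\tau$-bounded schedule with $\inf_t\|\nabla f(\theta_t)\|>0$.
2. There is $T_0=T_0(\alpha,M,\tau)$ such that, for all $T\ge T_0$ and all $\eta,L,\Delta>0$, some objective satisfying Assumption 1 and some $\tau$-bounded schedule give
$$\min_{t<T}\|\nabla f(\theta_t)\|^2\ge\frac{cKL\Delta}T.$$

*Proof.* For part 1, we need a trap with smoothness at most $C/(\gamma K)$. Lemma 6 supplies it if $\tau<17M$ or $K\le2M$. Otherwise, use Lemma 7 when $\alpha M\ge2$, and Lemma 8 when $\alpha M<2$. In the last case, $\alpha\le1/2$ and $\gamma\le\gamma_0$. Lemma 5 completes the argument.

For part 2, rescale so that $L=\Delta=1$. Let $\eta_1$ be the threshold learning rate in part 1. Let $\eta_2=\max\{\eta_1,\,C_2/(\alpha(1-\alpha)^M)\}$, where $C_2$ is a large absolute constant.

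*Case $\eta\le\eta_1$.* On a line of slope $-\epsilon$, Lemmas 1 and 2 give $|\theta_t-\theta_0|\le\gamma\epsilon(t+K_0)$. For $T\ge\max\{K,K_0\}$ and $t<T$, this is at most $C\epsilon T/K$. Keep the slope over that distance, then flatten the function with unit curvature. Its gap is at most $C\epsilon^2T/K$, so we may take $\epsilon^2=cK/T$.

*Case $\eta_1\le\eta\le\eta_2$.* Let $f_1$ be the example for $\eta_1$. Replacing it by $s^2f_1(\cdot/s)$, we may assume its gap is at most one. The objective $(\eta_1/\eta)f_1$ produces the same iterates at rate $\eta$. Its squared gradients have a positive lower bound depending only on $\alpha,M,\tau$. This exceeds $K/T$ for large $T$.

*Case $\eta\ge\eta_2$.* Use round-robin order in $\mathbb R^T$. Prescribe the gradient $\epsilon e_t$ at version $t<T$, where the $e_t$ are orthonormal. The points $\theta_0,\dots,\theta_M$ are at least $\alpha(1-\alpha)^M\eta\epsilon$ apart. For $t>M$, the point $\theta_t$ has component $-\alpha\eta\epsilon$ along $e_{t-M}$, where every earlier iterate has component zero.

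All these points are thus at least $C_2\epsilon$ apart. Around each, multiply $\epsilon\langle e_t,\theta-\theta_t\rangle$ by a radial cutoff of radius $C_2\epsilon/3$. The sum of these functions has the prescribed gradients, is $1$-smooth for large $C_2$, and has gap $O(\epsilon^2)$. We may therefore take $\epsilon$ to be an absolute constant. ∎

Together with Corollary 1, this determines both the largest safe effective learning rate, $\Theta(1/(LK))$, and the tuned noiseless rate, $\Theta(KL\Delta/T)$.

**Theorem 4.** Fix $L>0$ and $M\ge4$. Let $s(\cdot)$ be positive and nonincreasing, with $s(0)=1$ and $s(\tau)\to0$. The following are equivalent.

1. There are $a\in(0,1)$ and $\eta>0$ such that the rule $\alpha(\cdot)=a\,s(\cdot)$ gives $\inf_t\|\nabla f(\theta_t)\|=0$ on every schedule, for every $L$-smooth $f$ that is bounded below.
2. $s(\tau)=O(\tau^{-1/2})$.

In particular, the weights $(1+\tau)^{-p}$ are admissible exactly when $p\ge1/2$.

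*Proof.* If statement 2 holds, then $A\le a^2\sup_\tau\tau s(\tau)^2<\infty$ on every schedule, and $\kappa=1/s(4M)$. Theorem 2 applies for small enough $a$ and $\eta$, and gives $G_T=O(1/T)$.

If statement 2 fails, fix any $a$ and $\eta$. There are arbitrarily large $\tau$ with $\alpha(\tau)\le2/M$ and with $\tau\alpha(\tau)^2$ arbitrarily large. Lemma 8 then gives traps with arbitrarily small smoothness constant. Lemma 5 turns one into an $L$-smooth counterexample. ∎

**Remark (Shared versions).** Theorem 1 uses the fact that each new version goes to one worker. Suppose instead that any $s_t\in[t-\tau,t]$ is allowed. Put $n=\lfloor(\tau+1)/2\rfloor$, $q=(1-\alpha)^n$ and $\eta\lambda=2q/(1-q)$. On $-\lambda x^2/2$, a sequence of $n$ reports computed from a version equal to $\pm1$ moves the server from $\mp1$ to $\pm1$. Alternating the signs gives a cycle, which the construction of Lemma 5 reaches using two workers. Under bounded staleness alone, guaranteeing $G_T\to0$ thus requires a learning rate exponentially small in $\alpha\tau$.

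## VI. Conclusion

Model mixing converges on smooth non-convex objectives for every fixed weight under bounded staleness. Its worst-case optimization cost is $M+\alpha^2M^2\tau/(1-\alpha)$, up to an absolute constant. For fixed $\alpha$ and equally fast workers, this is a factor of order $M^2$ more than the cost of asynchronous SGD. Square-root discounting is the slowest decay that tolerates arbitrary delays, and a suitably scaled version removes the extra cost.

The results concern one local step per job, a constant learning rate, and arrival orders independent of the samples. We have not optimized the horizon $T_0$ or determined whether the logarithm in the noisy bound is necessary. Several local steps and sample-dependent arrivals remain to be treated.

## VII. Appendix

This section proves Lemma 8. Put
$$n=\tau-M+1\ge16M,\qquad a=\alpha(\tau)\le\tfrac12,\qquad \epsilon=\frac1{n\gamma_0}.$$
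In each period, workers $2,\dots,M$ report once, and then worker $1$ reports $n+1$ times. From the second period onward, the first $M-1$ reports have weight $a$. The next has weight $a_1$, and the last $n$ are gradient steps of size $\gamma_0$. The schedule is $\tau$-bounded and contains a pass.

We construct even function data for which one period negates the whole state. Two periods then form a cycle.

**The stale reports.** Set
$$\varrho=\frac{1-a}{1+a},\qquad r=\varrho^{M-1},\qquad \beta=\frac{(1-a_1)(1-r)}3.$$
Since $aM\le2$, we have $e^{-6}\le r\le e^{-aM}$. Hence $\beta\ge(1-a_1)aM/9$.

Let $H$ be an absolute constant, fixed below. Choose a smooth nonincreasing $U$ that equals $H\epsilon$ on $(-\infty,1-2\beta]$ and zero on $[1-\beta,\infty)$, with $|U'|\le C\epsilon/\beta$ and $|U''|\le C\epsilon/\beta^2$. Define
$$V(p,q)=U(p)-\epsilon q,\qquad \mathcal B=[e^{-12},1]\times[-\tfrac18,\tfrac18].$$
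We prescribe the values and gradients of $V(x)$ on $\mathcal B$, and those of $V(-x)$ on $-\mathcal B$.

Let $u_0=(1,0)$. For $1\le k<M$, choose $u_k=(p_k,q_k)$ to solve
$$u_k=(1-a)u_{k-1}+a\big(-u_k+\eta\nabla V(u_k)\big).\tag{12}$$
The first coordinate reads $(1+a)p_k-a\eta U'(p_k)=(1-a)p_{k-1}$. It has a solution because the left side is continuous and onto.

Since $U'\le0$, we have $p_k\le\varrho p_{k-1}$, with equality unless $p_k>1-2\beta\ge r$. Induction gives $r\varrho^k\le p_k\le\varrho^k$. The second coordinate gives $|q_k|\le ka\eta\epsilon\le k/n$. Thus every $u_k$ lies in $\mathcal B$.

Suppose the server and worker $1$ hold $u_0$, while worker $k+1$ holds $-u_k$. By (12), the first $M-1$ reports produce $u_1,\dots,u_{M-1}$. The first report of worker $1$ then produces
$$u_*=(p_*,q_*)=(1-a_1)u_{M-1}+a_1(1,\eta\epsilon),$$
with $e^{-12}\le p_*\le1-3\beta$ and $|q_*|\le M/n\le1/16$.

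**The fresh reports.** It remains to move from $u_*$ to $-u_0$ in $n$ gradient steps. Fix a smooth $\chi$ that equals $0$ on $(-\infty,\frac13]$, equals $1$ on $[\frac23,\infty)$, and has $\chi'>0$ between them. For $\ell\ge0$, define
$$\Gamma(s)=\Big(p_*-(1+p_*)\chi(s),\ \ (1-\chi(s))(q_*+s)+\chi(s)(1-s)+\ell\chi'(s)\Big).$$
Then $\Gamma(0)=u_*$ and $\Gamma(1)=-u_0$. Put $x_j=\Gamma(j/n)$. At $x_0,\dots,x_n$, prescribe gradients and values by
$$G_j=\frac{x_j-x_{j+1}}{\gamma_0},\qquad F_0=V(u_*),\qquad F_{j+1}=F_j+\langle G_j,x_{j+1}-x_j\rangle.$$
At $-x_j$, prescribe the value $F_j$ and gradient $-G_j$.

To match the data at $-u_0$, we need $F_n=0$. This is the equation
$$\mathcal E(\ell):=n\sum_{j<n}\|x_{j+1}-x_j\|^2=H-q_*.$$
There is an absolute constant $C_3$ such that $\mathcal E(0)\le C_3$ for all $p_*\in[0,1]$ and $|q_*|\le1/16$. Fix $H=C_3+1$. Some $j/n$ lies in $[0.4,0.6]$, so Cauchy–Schwarz gives $\mathcal E(\ell)\ge\|x_j-x_n\|^2\ge c\ell^2$. By continuity, the equation has a solution $\ell\le C$.

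**Extension to a smooth function.** We verify (1) with $\Lambda=C\epsilon/\beta^2$ on
$$Z=\mathcal B\cup(-\mathcal B)\cup\{\pm x_j:0\le j\le n\}.$$

1. *Pairs in the strip $|q|\le1/5$ with the same sign of $p$.* The curved part of $\Gamma$ has $q>1/4$, and $1/n\le1/64$. Path points in the strip and their successors therefore lie on the straight parts. Their data agree with $V(x)$ for $p>0$ and with $V(-x)$ for $p<0$. The prescription is thus consistent, and (1) follows from the smoothness of $V$.

2. *Pairs on one path.* The curves $\Gamma$ are regular and injective on $[0,1]$, and their parameters $(p_*,q_*,\ell)$ range over a fixed compact set. Hence $\|\Gamma'\|,\|\Gamma''\|\le C$ and $\|x_j-x_k\|\ge c|j-k|/n$. It follows that $\|G_j-G_k\|\le C\epsilon|j-k|/n$. Up to sign, the remainder $F_k-F_j-\langle G_j,x_k-x_j\rangle$ is the sum of $\langle G_l-G_j,x_{l+1}-x_l\rangle$ over the steps between $j$ and $k$. Its size is at most $C\epsilon(|j-k|/n)^2$, which proves (1).

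3. *All other pairs.* The two sides of the strip are at least $2e^{-12}$ apart in $Z$. A point with $|q|>1/5$ is at least $1/5-1/8$ from both boxes and the opposite path. So the remaining pairs are separated by an absolute constant. Values are $O(\epsilon)$ and gradients are $O(\epsilon/\beta)$, which gives (1).

The extension theorem now provides a $\lambda$-smooth $F$ with $\lambda\le C\epsilon/\beta^2$. After one period, the server and worker $1$ hold $-u_0$, while worker $k+1$ holds $u_k$. The state has been negated, and symmetry completes the cycle.

Every gradient on this finite cycle is nonzero, so it is a trap. Since $n\ge\tau/2$,
$$\gamma_0\lambda\le\frac C{n\beta^2}\le\frac{C}{(1-a_1)^2M^2\tau a^2}.\qquad∎$$
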